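# Identifiability of the Measurement Error Parameters in Nonparametric Regression With a Linear Instrument: A Short Proof

Claude

*Autonomous unpublished manuscript*

We study regression on a predictor $X$ that is seen only through an unbiased measurement $W$ and an instrument $S$, which is linear in $X$ with unknown intercept and unknown nonzero slope. Carroll, Ruppert, Crainiceanu, Tosteson, and Karagas (2004) showed that the parameters of the model for $(W,S)$ are identified if $X$ and the errors are mutually independent, the variances in that model are finite, and the regression function has nonzero covariance with some power of $X-E(X)$. We prove their theorem by a single factorization, which shows that the slope is the only number $a$ for which $S-aW$ is independent of the response. The proof needs no minimal moment order, binomial expansion, root extraction, or determination of sign. It also dispenses with higher moments of the errors, which the original argument uses implicitly. The result extends to varying-coefficient instruments whenever the hypotheses hold conditionally on the error-free covariates.

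KEY WORDS: Characteristic function; Identifiability; Instrumental variable; Measurement error; Varying-coefficient model.

## 1. INTRODUCTION

### 1.1 Background and Problem Statement

In epidemiology, an exposure $X$ is often measured once, with error, by $W$, while a second variable $S$ responds to the same exposure on an unknown scale. Arsenic in tap water and arsenic in toenails are one such pair. To correct the regression of a response $Y$ for the error in $W$, one needs the error variance, and this is available as soon as the slope of $S$ on $X$ is known.

Carroll, Ruppert, Crainiceanu, Tosteson, and Karagas (2004), henceforth CRCTK, found that the response itself identifies the slope, even when the regression function is unspecified. Their main identifiability result, Theorem 2 of that article, assumes independent errors, a nonzero slope, and a nonzero covariance between the regression function and some power of $X-E(X)$.

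Our purpose is to give a simpler proof of that theorem. Subtracting the right multiple of $W$ from $S$ removes $X$, and what is left is independent of $Y$. Any other multiple leaves some of $X$ behind. Independent noise cannot conceal this remainder, because it only multiplies a Fourier transform by a factor that tends to 1 at the origin.

### 1.2 Outline

Section 2.1 states the model and reviews earlier work. Section 2.2 contains the theorem and its complete proof, which depends on nothing else in this article. Sections 2.3 and 2.4 draw consequences for the regression function and for varying-coefficient instruments. Section 3 gives a root-$n$-consistent estimator of the error variance, for a scalar covariate and a known moment order, under Lipschitz and moment conditions. Section 4 is a summary. The Appendix contains an example and the proofs of the supplementary results.

## 2. MODEL AND IDENTIFIABILITY

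### 2.1 Introduction

We observe $(Y,W,S)$, where

$$Y=m(X)+\epsilon, \tag{1}$$

$$W=X+U, \tag{2}$$

and

$$S=\alpha_0+\alpha_1X+\nu. \tag{3}$$

The errors $\epsilon$, $U$, and $\nu$ have mean 0. The parameters are $\alpha_0$, $\alpha_1$, $\mu_x=E(X)$, and the finite variances $\sigma_x^2$, $\sigma_u^2$, and $\sigma_\nu^2$ of $X$, $U$, and $\nu$. We say that $\operatorname{cov}(A,B)=E(AB)-E(A)E(B)$ exists when $A$, $B$, and $AB$ are integrable, and we allow $B$ to be complex.

Theorem 2 of CRCTK assumes that $\epsilon$, $U$, $\nu$, and $X$ are mutually independent, that $\alpha_1\ne0$ and $\sigma_x^2>0$, and that $\operatorname{cov}\{m(X),(X-\mu_x)^k\}$ exists and is nonzero for some positive integer $k$. It concludes that the six parameters are identified, being determined by moments of the observables. Under these hypotheses, replacing $m(X)$ by $Y$ does not change the covariance, so they imply the following.

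*Assumption 1.* Equations (2) and (3) hold with $\alpha_1\neq0$, and $X$, $U$, and $\nu$ have finite variances. The errors $U$ and $\nu$ have mean 0 and are uncorrelated, and $(U,\nu)$ is independent of $(X,Y)$. For some positive integer $k$,

$$\rho_k=\operatorname{cov}\{Y,(X-\mu_x)^k\}\quad\text{exists and is nonzero.} \tag{4}$$

Fuller (1987) treated linear $m$, and Hausman, Newey, Ichimura, and Powell (1991) treated polynomial $m$. The only proof known to us at the generality of CRCTK's theorem is their own (their App. A.1). It takes the least order $M$ at which (4) holds and expands the $M$th powers of the centered $S$ and $W$ by the binomial theorem. A ratio of covariances then gives $\alpha_1^M$, and when $M$ is even the sign of $\alpha_1$ is recovered separately. Later identification results use other hypotheses, such as injectivity of integral operators (Hu and Schennach 2008) or small measurement error (Evdokimov and Zeleneev 2023).

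The idea of seeking a linear combination of measurements that is independent of another variable is not ours. It underlies the "pseudo-residuals" of Cai, Xie, Glymour, Hao, and Zhang (2019) and the work of Xie et al. (2020). Closest to our formulation are Dai, Spirtes, and Zhang (2022), who used the Darmois–Skitovich theorem to describe all such combinations in linear non-Gaussian models. Here $m$ need not be linear and $X$ may be normal, and we do not use that theorem. Arguments from characteristic functions near the origin go back in this subject at least to Reiersøl (1950).

### 2.2 Main Identifiability Result

**Theorem 1.** Under Assumption 1, $\alpha_1$ is the only real number $a$ such that

$$\operatorname{cov}\{Y,e^{it(S-aW)}\}=0\quad\text{for all real }t. \tag{5}$$

If $U$ and $\nu$ have finite $k$th moments, then $\alpha_1$ is also the only real number $a$ such that

$$\operatorname{cov}\{Y,(S-aW)^j\}=0\quad\text{for }j=1,\dots,k. \tag{6}$$

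The parameters $\alpha_0$, $\alpha_1$, $\mu_x$, $\sigma_x^2$, $\sigma_u^2$, and $\sigma_\nu^2$ are therefore identified. They are determined by the means and covariances of $(W,S)$ together with the moments in (5) or, under the added condition, those in (6).

*Proof.* For a real random variable $B$, let $g_B(t)=\operatorname{cov}(Y,e^{itB})$. If $\operatorname{cov}(Y,B^k)$ exists, then Taylor's formula and dominated convergence give, as for a characteristic function,

$$g_B(t)=\sum_{j=1}^k\frac{(it)^j}{j!}\operatorname{cov}(Y,B^j)+o(t^k)\quad\text{as }t\to0. \tag{7}$$

Write $S-aW=(\alpha_1-a)(X-\mu_x)+V$, where $V=\alpha_0+(\alpha_1-a)\mu_x+\nu-aU$ is independent of $(X,Y)$. This shows that the covariances in (6) exist when $U$ and $\nu$ have finite $k$th moments.

If $a=\alpha_1$, then $S-aW=V$ is independent of $Y$, so all the covariances vanish. If $a\ne\alpha_1$, consider the factorization

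$$g_{S-aW}(t)=g_{X-\mu_x}\{(\alpha_1-a)t\}\,E(e^{itV}). \tag{8}$$

As $t\to0$, the second factor tends to 1, and the first is not $o(t^k)$, by (4) and (7). Hence $g_{S-aW}(t)$ is not $o(t^k)$. This excludes (5) and, by (7), also (6).

The remaining parameters follow as in CRCTK: $\mu_x=E(W)$, $\alpha_0=E(S)-\alpha_1\mu_x$, $\sigma_x^2=\operatorname{cov}(W,S)/\alpha_1$, $\sigma_u^2=\operatorname{var}(W)-\sigma_x^2$, and $\sigma_\nu^2=\operatorname{var}(S)-\alpha_1^2\sigma_x^2$. ∎

We add four comments.

1. Any $k$ satisfying (4) will serve, and it need not be known. At $a=\alpha_1$, every covariance of the form (6) that exists is 0, whatever its order.

2. The proof in CRCTK uses the $M$th moments of $W$ and $S$. It therefore needs $U$ and $\nu$ to have finite $M$th moments, which is not among the stated hypotheses. That case is (6) with $k=M$. Condition (5) gives identifiability under the hypotheses exactly as stated. Appendix A.1 shows that under those hypotheses alone, polynomial moments may fail to determine $\alpha_1$, so the added condition for (6) cannot simply be dropped.

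3. Suppose that $U$ and $\nu$ are independent and that their characteristic functions have no zeros, as with normal errors. For the conclusion based on (5), one may then replace (4) by the requirement that $Y$ be integrable and $E(Y\mid X)$ not be almost surely constant. Indeed, the second factor in (8) never vanishes, and $g_{X-\mu_x}$ is the Fourier transform of a nonzero finite signed measure.

4. A closed form is also available. Let $\ell$ be the least order satisfying (4), and let $U$ and $\nu$ have finite $\ell$th moments. Given $(U,\nu)$, the variables $W^\ell$ and $SW^{\ell-1}$ are polynomials in $X-\mu_x$ of degree $\ell$, with leading coefficients 1 and $\alpha_1$. All lower powers are uncorrelated with $Y$, so
$$\operatorname{cov}(Y,W^\ell)=\rho_\ell\quad\text{and}\quad\operatorname{cov}(Y,SW^{\ell-1})=\alpha_1\rho_\ell. \tag{9}$$
Thus $\alpha_1$ is a ratio of two covariances. This combines CRCTK's use of the least order with a mixed moment of the kind introduced by Geary (1942).

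### 2.3 The Regression Function

CRCTK's theorem concerns the six parameters. For $m$ they appealed to the deconvolution results of Fan and Truong (1993), which require further conditions on the error distribution. For completeness we record a direct statement, proved in Appendix A.2. Once Theorem 1 is available the argument is standard, and case (b) follows Kotlarski (1967) and Schennach (2004).

**Corollary 1.** Let Assumption 1 hold, and put $m(x)=E(Y\mid X=x)$. Suppose that either

(a) $U$ is distributed as $\sigma_uU_0$, where $U_0$ has a known distribution whose characteristic function has no zeros; or

(b) $U$ and $\nu$ are independent, and the characteristic function of $W$ has no zeros.

Then the distribution $P_X$ of $X$ is identified, and $m$ is identified $P_X$-almost everywhere.

### 2.4 Varying-Coefficient Instruments

Now let a vector $Z$ of error-free covariates be observed as well, and replace (3) by

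$$S=\alpha_0(Z)+\alpha_1(Z)X+\nu. \tag{10}$$

*Assumption 2.* Equations (2) and (10) hold. The errors $U$ and $\nu$ have mean 0 and finite variances and are uncorrelated, and $(U,\nu)$ is independent of $(X,Y,Z)$. For almost every $z$, we have $\alpha_1(z)\ne0$ and $\operatorname{var}(X\mid Z=z)<\infty$, and (4) holds for the conditional distribution given $Z=z$, with an order $k$ that may depend on $z$.

The independence requirement is met by CRCTK's general model $Y=\mathcal G(Z,X,\epsilon)$, in which $\epsilon$, $U$, $\nu$, and $(X,Z)$ are mutually independent.

**Corollary 2.** Under Assumption 2, $\sigma_u^2$ and $\sigma_\nu^2$ are identified. So are $\alpha_0(z)$, $\alpha_1(z)$, $E(X\mid Z=z)$, and $\operatorname{var}(X\mid Z=z)$ for almost every $z$.

*Proof.* For almost every $z$, Assumption 1 holds given $Z=z$, and the error distribution does not depend on $z$. Apply Theorem 1. ∎

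## 3. ESTIMATING THE MEASUREMENT ERROR VARIANCE

CRCTK also obtained root-$n$-consistent estimators of $\sigma_u^2$ in model (10), using undersmoothed kernel regression. Because (9) involves no root, the same rate can be reached by differencing neighboring observations, a device from variance estimation in nonparametric regression (Rice 1984; Brown and Levine 2007). The estimator below differs from theirs. We do not rederive their asymptotic expansions, and we make no claim about efficiency.

*Assumption 3.* The observations are iid, Assumption 2 holds, and $Z$ takes values in $[0,1]$. For almost every $z$, the least order satisfying (4) given $Z=z$ is the same known integer $\ell$. The errors $U$ and $\nu$ have finite $\ell$th moments. For each of the four pairs

$$(A,B)=(Y,W^\ell),\quad(Y,SW^{\ell-1}),\quad(W,W),\quad(W,S), \tag{11}$$

the variables $A$, $B$, and $AB$ have conditional means given $Z=z$ that are Lipschitz in $z$, and conditional second moments that are bounded in $z$.

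Denote the conditional covariances of the pairs in (11) by $r(z)$, $\tau(z)$, $\gamma(z)$, and $\xi(z)$, in that order. By (9), $\tau=\alpha_1r\neq0$ almost everywhere. By (2) and (10), $\xi=\alpha_1(\gamma-\sigma_u^2)$. Therefore

$$\sigma_u^2\,\tau^2=\tau(\gamma\tau-\xi r)\quad\text{almost everywhere.} \tag{12}$$

Sort the sample by $Z$, breaking ties by index. Divide the first $6N$ observations, $N=\lfloor n/6\rfloor$, into consecutive blocks of six, and divide each block into three consecutive couples. If couple $p$ of block $b$ consists of observations $j$ and $j'$, compute $(A_j-A_{j'})(B_j-B_{j'})/2$ for the four pairs in (11). Call the results $\hat r_{bp}$, $\hat\tau_{bp}$, $\hat\gamma_{bp}$, and $\hat\xi_{bp}$. Define

$$T_b=\hat\tau_{b1}(\hat\gamma_{b2}\hat\tau_{b3}-\hat\xi_{b2}\hat r_{b3}),\qquad D_b=\hat\tau_{b1}\hat\tau_{b3},\qquad \hat\sigma_u^2=\frac{\sum_{b=1}^NT_b}{\sum_{b=1}^ND_b},$$

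with $\hat\sigma_u^2=0$ if the denominator is 0. Appendix A.3 proves the following.

**Theorem 2.** Under Assumption 3, $n^{1/2}(\hat\sigma_u^2-\sigma_u^2)=O_P(1)$.

## 4. SUMMARY

Under the hypotheses of CRCTK's main identifiability theorem, the slope of the instrument is the unique $a$ that makes $S-aW$ independent of $Y$. The factorization (8) proves this without any moments of the errors beyond the second. When the errors have $k$ moments, the same factorization gives identification from polynomial moments. Conditioning extends the result to varying-coefficient instruments under Assumption 2.

## APPENDIX: PROOFS AND TECHNICAL DETAILS

### A.1 Polynomial Moments Need Not Suffice

Let $J$ be binomial$(5,1/2)$, and put $H=J-5/2$, so that $H$ is symmetric with variance $5/4$. For $c=1$ or $2$, take

$$X=cH,\qquad Y=m(X)=(-1)^J,\qquad \epsilon=0,\qquad \alpha_0=0,\qquad \alpha_1=c^{-2}.$$

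Let $U$ and $\nu$ be independent of each other and of $J$. Take each to be a multiple of a Student $t$ variable with 3 degrees of freedom, scaled so that $\operatorname{var}(W)=\operatorname{var}(S)=10$.

For any function $f$, $E\{(-1)^Jf(J)\}$ equals $-2^{-5}$ times the fifth forward difference of $f$ at 0. It thus vanishes for polynomials of degree at most 4, while $\rho_5=-5!\,c^5/32\ne0$. Both models therefore satisfy the hypotheses of CRCTK's theorem.

The monomial $Y^sW^pS^q$ is integrable exactly when $p\le2$ and $q\le2$. Given $J$, the variables $W$ and $S$ are independent. Their conditional means are $cH$ and $H/c$, and their conditional second moments are $10+c^2(H^2-5/4)$ and $10+c^{-2}(H^2-5/4)$.

For $p,q\le2$, it follows that $E(W^pS^q\mid J)$ is a polynomial in $J$ of degree at most 4, so every moment with $s$ odd is 0. If $s$ is even, then $Y^s=1$. The moments with $p+q$ odd then vanish by symmetry, and the remaining nontrivial ones are

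$$E(W^2)=E(S^2)=10,\qquad E(WS)=5/4,\qquad E(W^2S^2)=100+\operatorname{var}(H^2).$$

None of these depends on $c$. The two models have the same finite polynomial moments, although $\alpha_1=1$ in one and $\alpha_1=1/4$ in the other. By Theorem 1, the moments in (5) do distinguish them.

### A.2 Proof of Corollary 1

Write $\phi_B$ for the characteristic function of $B$. We first show that $\phi_U$ is identified and has no zeros. In case (a), $\phi_U(t)=\phi_{U_0}(\sigma_ut)$, and Theorem 1 identifies $\sigma_u$.

In case (b), neither factor of $\phi_W=\phi_X\phi_U$ vanishes. Because $\nu$ has mean 0 and is independent of $W$,

$$E\{(S-\alpha_0)e^{itW}\}=\alpha_1E(Xe^{itX})\phi_U(t)=-i\alpha_1\phi_W(t)\frac{\phi_X'(t)}{\phi_X(t)}.$$

Theorem 1 identifies $\alpha_0$ and $\alpha_1$, so this equation identifies $\phi_X'/\phi_X$. Together with $\phi_X(0)=1$, it determines $\phi_X$, and hence $\phi_U=\phi_W/\phi_X$.

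In either case, dividing $E(e^{itW})$ and $E(Ye^{itW})$ by $\phi_U(t)$ gives the Fourier transforms of $P_X(dx)$ and $m(x)P_X(dx)$. A finite signed measure is determined by its Fourier transform, and $m$ is the density of the second measure with respect to the first. ∎

### A.3 Proof of Theorem 2

Condition on $Z_1,\dots,Z_n$, so that distinct couples are independent. Let $z_b$ be the smallest value of $Z$ in block $b$, and let $d_b$ be the range of $Z$ in that block. Then $\sum_bd_b\le1$. The constants in the $O(\cdot)$ terms below depend only on the bounds in Assumption 3 and on $\sigma_u^2$.

Take a couple in block $b$ with covariate values $z$ and $z'$, and put $\mu_A(z)=E(A\mid Z=z)$. The conditional mean of $(A_j-A_{j'})(B_j-B_{j'})/2$ is

$$\tfrac12\{\operatorname{cov}(A,B\mid z)+\operatorname{cov}(A,B\mid z')\}+\tfrac12\{\mu_A(z)-\mu_A(z')\}\{\mu_B(z)-\mu_B(z')\}.$$

By the Lipschitz condition, this equals $\operatorname{cov}(A,B\mid z_b)+O(d_b)$. The conditional second moment is bounded, as one sees by expanding the product into its four terms.

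Every product in $T_b$ and $D_b$ takes its factors from different couples. Hence $T_b$ and $D_b$ have bounded conditional second moments. Their conditional means are $\{\tau(\gamma\tau-\xi r)\}(z_b)+O(d_b)$ and $\tau^2(z_b)+O(d_b)$. By (12), the conditional mean of $T_b-\sigma_u^2D_b$ is almost surely $O(d_b)$. The blocks are conditionally independent, so Chebyshev's inequality gives

$$\sum_b(T_b-\sigma_u^2D_b)=O_P(n^{1/2})\qquad\text{and}\qquad\sum_bD_b=\sum_b\tau^2(z_b)+O_P(n^{1/2}).$$

Since $\tau^2$ is bounded and Lipschitz, $6\sum_b\tau^2(z_b)=\sum_{j=1}^n\tau^2(Z_j)+O(1)$. By the law of large numbers, $N^{-1}\sum_bD_b$ converges in probability to $E\{\tau^2(Z)\}>0$. Dividing the first sum in the display by the second completes the proof. ∎

## REFERENCES

Brown, L. D., and Levine, M. (2007), "Variance Estimation in Nonparametric Regression via the Difference Sequence Method," *The Annals of Statistics*, 35, 2219–2232.

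Cai, R., Xie, F., Glymour, C., Hao, Z., and Zhang, K. (2019), "Triad Constraints for Learning Causal Structure of Latent Variables," *Advances in Neural Information Processing Systems*, 32.

Carroll, R. J., Ruppert, D., Crainiceanu, C. M., Tosteson, T. D., and Karagas, M. R. (2004), "Nonlinear and Nonparametric Regression and Instrumental Variables," *Journal of the American Statistical Association*, 99, 736–750.

Dai, H., Spirtes, P., and Zhang, K. (2022), "Independence Testing-Based Approach to Causal Discovery Under Measurement Error and Linear Non-Gaussian Models," *Advances in Neural Information Processing Systems*, 35; arXiv:2210.11021.

Evdokimov, K. S., and Zeleneev, A. (2023), "Simple Estimation of Semiparametric Models With Measurement Errors," arXiv:2306.14311.

Fan, J., and Truong, Y. (1993), "Nonparametric Regression With Errors in Variables," *The Annals of Statistics*, 21, 1900–1925.

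Fuller, W. A. (1987), *Measurement Error Models*, New York: Wiley.

Geary, R. C. (1942), "Inherent Relations Between Random Variables," *Proceedings of the Royal Irish Academy*, Sec. A, 47, 63–76.

Hausman, J. A., Newey, W. K., Ichimura, H., and Powell, J. L. (1991), "Identification and Estimation of Polynomial Errors-in-Variables Models," *Journal of Econometrics*, 50, 273–295.

Hu, Y., and Schennach, S. M. (2008), "Instrumental Variable Treatment of Nonclassical Measurement Error Models," *Econometrica*, 76, 195–216.

Kotlarski, I. (1967), "On Characterizing the Gamma and the Normal Distribution," *Pacific Journal of Mathematics*, 20, 69–76.

Reiersøl, O. (1950), "Identifiability of a Linear Relation Between Variables Which Are Subject to Error," *Econometrica*, 18, 375–389.

Rice, J. (1984), "Bandwidth Choice for Nonparametric Regression," *The Annals of Statistics*, 12, 1215–1230.

Schennach, S. M. (2004), "Nonparametric Regression in the Presence of Measurement Error," *Econometric Theory*, 20, 1046–1093.

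Xie, F., Cai, R., Huang, B., Glymour, C., Hao, Z., and Zhang, K. (2020), "Generalized Independent Noise Condition for Estimating Latent Variable Causal Graphs," *Advances in Neural Information Processing Systems*, 33.
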